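# Optimal Rates for Multilevel Clustering via Nested Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local and global clusters of grouped data are summarized by a measure of measures. We determine how accurately this object can be recovered, in Wasserstein distance, from observations with Gaussian noise. Our main inequality shows that a hierarchy with $N$ leaves is determined by its moments as stably as an ordinary measure with $N$ atoms. It holds at any depth, with no separation between clusters and no lower bound on their weights. For $m$ groups of size $n\ge N$, it gives the minimax rate $m^{-1/2}+(mn)^{-1/(4N-2)}$ and the local minimax rate around every smaller hierarchy. It also gives optimal confidence sets when the numbers of clusters are unknown, and a posterior contraction rate for the nested Dirichlet process. Finally, we find the exact minimax rate when the groups share their atoms.

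## 1 Introduction

Grouped data can cluster on several scales. Patients in a hospital fall into types, hospitals with a similar mix of patients fall into types of their own, and the same may be true of regions. The nested Dirichlet process (NDP) of Rodríguez et al. (2008) describes such structure by a latent measure whose atoms are themselves mixing measures. In the common atoms model of Denti et al. (2023), these mixing measures have a shared support.

Ho et al. (2017) proposed multilevel Wasserstein means (MWM), and a variant with shared atoms (MWMS), as fast surrogates for inference on this latent object; see also Huynh et al. (2021). For a fixed number of groups, they proved convergence to the minimizers of a population objective. They left open the treatment of noise, of unknown numbers of clusters, and of richer hierarchies. Noise matters because the population minimizer is not the latent measure. If every group is sampled from $\mathcal N(0,1)$, then MWM with two local clusters converges to the atoms $\pm\sqrt{2/\pi}$.

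We ask how well any method can recover the latent hierarchy. For a single level the answer is known. After work of Chen (1995) and Nguyen (2013), Heinrich and Kahn (2018) showed that a mixing measure with $k$ atoms is estimable from $m$ observations at the minimax rate $m^{-1/(4k-2)}$. Near a measure with $k_0$ atoms, the rate is $m^{-1/(4(k-k_0)+2)}$. Wu and Yang (2020) obtained such rates from an inequality: two $k$-atom measures whose moments agree to within $\eta$ are at distance $O(\eta^{1/(2k-1)})$. Doss et al. (2023) treated high dimensions.

Less is known for grouped data. Groups of size $2M-1$ identify $M$ global clusters (Rabani et al., 2014; Vandermeulen and Scott, 2019). Wei and Nguyen (2022) obtained parametric rates for mixtures of product distributions, with constants that depend on the truth. Nguyen (2016) studied the base measure of the hierarchical Dirichlet process. To our knowledge, no minimax rate was known for a nested mixture, in which clusters may collide on several levels at once.

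One might expect these collisions to compound. If level $\ell$ has $k_\ell$ branches, applying the one-level inequality at each level gives the exponent $\prod_\ell(2k_\ell-1)$. We show that $2\prod_\ell k_\ell-1$ suffices. For a binary hierarchy of depth $D$, this replaces $3^D$ by $2^{D+1}-1$.

Our contributions are:

1. a moment comparison inequality for measures of measures of any depth, with optimal exponents;
2. the global and local minimax rates for hierarchies with $N$ leaves, which extend the Heinrich–Kahn theorem to nested Gaussian mixtures;
3. optimal confidence sets and an NDP contraction rate, neither of which uses the numbers of clusters;
4. the exact minimax rate with shared atoms for all $m$ and $n$, and the exact rate without sharing for large groups.

Section 2 sets up the model. Section 3 presents the inequality and the estimator, Section 4 states the rates, and Section 5 discusses what remains open. The proofs of the theorems are in the appendices.

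## 2 Background

**Measures of measures.** Let $\mathcal X_0=\Theta$ be the closed unit ball of $\mathbb R^d$. Let $\mathcal X_\ell=\mathcal P(\mathcal X_{\ell-1})$, with the first-order Wasserstein distance $W$ induced by the metric of $\mathcal X_{\ell-1}$. Each of these spaces is compact and has diameter 2. We write $Gf=\int f\,dG$, so that $W(G,G')$ is the supremum of $Gf-G'f$ over 1-Lipschitz $f$.

**Leaves.** Fix a depth $D$ and $\mathcal H\in\mathcal X_D$. Its *path* is the Markov chain
$$Z_D=\mathcal H,\qquad Z_{\ell-1}\mid Z_\ell\sim Z_\ell\quad(\ell=D,\dots,1).$$
If the path takes finitely many values, we call them the *leaves* of $\mathcal H$. Let $\mathcal T_N$ be the set of hierarchies with at most $N$ leaves. It is compact, since it is parametrized continuously by the weights and positions on finitely many tree shapes. For $D=2$ and $\mathcal H=\sum_iw_i\delta_{H_i}$, the number of leaves is $\sum_i|\operatorname{supp}H_i|$, the total number of local clusters.

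We also use two more restrictive classes.

- In $\mathcal B(k_1,\dots,k_D)$, each $Z_\ell$ has at most $k_\ell$ atoms.
- For $D=2$, a member of $\mathcal S(K,M)$ has at most $M$ atoms $H_i$, all supported on one unknown set of $K$ points.

The classes $\mathcal B(k,M)$ and $\mathcal S(K,M)$ are latent-variable counterparts of MWM and MWMS. As in the NDP, the mixing measure of each group equals one of the $H_i$.

**Sampling model.** For $D\ge2$, take a tree whose root is at level $D$ and has label $\mathcal H$. The root has $m$ children, called groups. Each group has $n$ children, and every other internal node has $b$ children. When $D=2$ there is no $b$, and conditions on it are void.

Given the label of a node, the labels of its children are independent draws from that label. A terminal node with label $\theta$ produces an observation $X\sim\mathcal N(\theta,I_d)$. Only the observations and their positions in the tree are seen. The minimax risk over a class $\mathcal A$ is
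$$\mathfrak R(\mathcal A)=\inf_{\widehat{\mathcal H}}\sup_{\mathcal H\in\mathcal A}\mathbb E\,W(\widehat{\mathcal H},\mathcal H).$$

Constants $c,C$, and those hidden in $\asymp$, may depend on $d,D,b$ and the cluster counts. They never depend on $m$. They depend on $n$ only where $n$ is declared fixed.

## 3 Moments of multilevel structure data

### 3.1 Nested moments

**High level idea.** We treat all levels at once by working with functions on the leaves. These form a space of dimension at most $N$. The positions of the leaves act on it by multiplication, and the hierarchy acts on it by averaging. Both actions are linear, so one dimension count handles every way in which clusters can collide.

**Definition.** Let $\mathsf L$ be the real $L^2$ space of the law of the path. Consider the following self-adjoint contractions on $\mathsf L$, which we call *letters*:

- $A_a$, for $1\le a\le d$, multiplies by the $a$-th coordinate of $Z_0$;
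- $E_\ell$, for $1\le\ell<D$, is conditional expectation given $(Z_D,\dots,Z_\ell)$.

For a word $w$ in these letters, the *nested moment* is $\mu_w(\mathcal H)=\langle1,w1\rangle$. For instance, when $d=1$ and $D=2$,
$$\mu_{A^2E_1A^3}(\mathcal H)=\int (H\theta^2)(H\theta^3)\,d\mathcal H(H).$$
Put $\eta_N(\mathcal H,\mathcal H')=\max_{|w|\le2N}|\mu_w(\mathcal H)-\mu_w(\mathcal H')|$.

**Theorem 3.1.** *Let $D\ge1$, $\mathcal H\in\mathcal T_N$, $\mathcal H'\in\mathcal X_D$ and $\eta=\eta_N(\mathcal H,\mathcal H')$.*

*(a) We have $W(\mathcal H,\mathcal H')\le C\eta^{1/(2N)}$. If also $\mathcal H'\in\mathcal T_N$, then $W(\mathcal H,\mathcal H')\le C\eta^{1/(2N-1)}$.*

*(b) Let $\mathcal H_0$ have exactly $N_0\le N$ leaves. There is $r_0>0$ such that, whenever $W(\mathcal H,\mathcal H_0)\le r_0$, both bounds hold with $N$ replaced by $N-N_0+1$ in the exponent. Here $r_0$ and $C$ may depend on $\mathcal H_0$.*

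For $D=1$ these are the known exponents (Wu and Yang, 2020). The proof builds an almost invariant subspace, in the spirit of the Lanczos construction of Gauss quadrature (Golub and Welsch, 1969). It can be read as a quantitative form of the flatness argument for commutative and noncommutative moment problems (Curto and Fialkow, 1996; Pironio et al., 2010).

### 3.2 The estimator

Nested moments can be estimated without bias. Let $|w|\le2N$. Since $E_\ell1=1$ and $E_\ell E_{\ell'}=E_{\max(\ell,\ell')}$, we may delete letters $E$ at the ends of $w$ and merge adjacent ones. At most $N-1$ of them remain.

Now read the word as a walk on the terminal nodes of one group, starting at any of them.

- At a letter $A_a$, record the $a$-th coordinate of the current label.
- At a letter $E_\ell$, climb to the ancestor at level $\ell$ and descend to a terminal node through an unused child.

The second move resamples the path below level $\ell$, so its transition operator is $E_\ell$. Hence the product of the recorded coordinates has mean $\mu_w(\mathcal H)$, and conditional mean $\mu_w(\delta_G)$ given the label $G$ of the group. The walk visits at most $N$ terminal nodes, so it is possible when $n,b\ge N$.

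At each visited node, replace the monomial $\theta^\alpha$ by the Hermite polynomial $\mathrm{He}_\alpha(X)$. This preserves both means and gives a statistic with bounded second moment. Split the children of each group into $\lfloor n/N\rfloor$ blocks of size $N$, and let $\widehat\mu_w$ be the average of the statistic over all blocks and groups. Our estimator is a measurable choice of
$$\widehat{\mathcal H}\in\operatorname*{arg\,min}_{\mathcal H'\in\mathcal T_N}\ \max_{|w|\le2N}|\widehat\mu_w-\mu_w(\mathcal H')|.\tag{1}$$

The minimum exists because each $\mu_w$ is Lipschitz in $W$. Indeed, if two sampling trees are coupled optimally from the root down, corresponding terminal labels are at expected distance $W(\mathcal H,\mathcal H')$.

### 3.3 Hierarchies that collide on every level

For $L\ge1$, let $\nu_L^+$ and $\nu_L^-$ put mass $2^{1-L}\binom Lj$ at $j/(2L)$, for even and odd $j\in\{0,\dots,L\}$ respectively. They are probability measures with equal moments of order less than $L$. If $L=2k-1$, both have $k$ atoms. If $L=2k$, then $\nu_L^-$ has $k$ atoms.

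**Example 1.** Fix $k_1,\dots,k_D$ with product $N$, a unit vector $v$, and $0<h\le1$. Let $T_k$ be the Chebyshev polynomial of degree $k$. For $t\in(-1,1)$, define
$$\Phi_0(t)=htv,\qquad \Phi_\ell(t)=\frac1{k_\ell}\sum_{x:\,T_{k_\ell}(x)=t}\delta_{\Phi_{\ell-1}(x)}.$$
Let $\mathcal H^\pm$ be the images of $\nu_L^\pm$ under $\Phi_{D-1}$. The maps $\Phi_\ell$ are injective, so by scaling $W(\mathcal H^+,\mathcal H^-)=ch$ with $c>0$.

The roots of $T_k(x)=t$ are $\cos((\arccos t+2\pi j)/k)$ for $0\le j<k$. The average of $T_s$ over them is $T_{s/k}(t)$ if $k$ divides $s$, and zero otherwise. Thus averaging over the roots divides degrees by at least $k$.

Consider a monomial of degree $s$ in the terminal labels below a node labelled $\Phi_\ell(t)$. By induction and the conditional independence of children, its mean is a polynomial in $t$ of degree at most $s/(k_1\cdots k_\ell)$. Consequently, the terminal labels of a group have the same joint moments under $\mathcal H^+$ and $\mathcal H^-$ in all degrees less than $LN/k_D$.

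For $L=2k_D$, we get $\mathcal H^-\in\mathcal B(k_1,\dots,k_D)$ and $\eta_N(\mathcal H^+,\mathcal H^-)\le Ch^{2N}$. So the exponent $1/(2N)$ is optimal for every such shape.

## 4 Convergence results

**Theorem 4.1.** *Let $D\ge2$, $N\ge2$ and $n,b\ge N$. Then*
$$\mathfrak R(\mathcal T_N)\asymp m^{-1/2}+(mn)^{-1/(4N-2)}.$$
*If $\mathcal H_0$ has exactly $N_0<N$ leaves, then for every sufficiently small $r>0$,*
$$\mathfrak R\big(\{\mathcal H\in\mathcal T_N:W(\mathcal H,\mathcal H_0)\le r\}\big)\asymp m^{-1/2}+(mn)^{-1/(4(N-N_0)+2)},$$
*with constants depending also on $\mathcal H_0$ and $r$. The estimator (1) attains all of these rates.*

The term $m^{-1/2}$ is the cost of estimating the proportions of the global clusters. The other term is the rate for an ordinary mixture with the same total number of observations. In this sense, the hierarchy adds nothing to the cost of locating its leaves.

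The next two results do not use the numbers of clusters. Call a confidence set *honest* if it contains the truth with probability at least $1-\alpha$ under every $\mathcal H\in\mathcal X_D$.

**Theorem 4.2.** *Fix $D\ge2$, $n$, $b$ and $\alpha\in(0,1/4]$.*

*(a) There is an honest confidence set with the following property. For every $N\le\min(n,b)$ and every $\mathcal H\in\mathcal T_N$, its diameter is at most $Cm^{-1/(4N)}$ with probability at least $1-\alpha$.*

*(b) Let $N=k_1\cdots k_D$. For every honest confidence set and every $m$, there is $\mathcal H\in\mathcal B(k_1,\dots,k_D)$ under which the diameter is at least $cm^{-1/(4N)}$ with probability at least $1/4$.*

*(c) For point estimation, $\mathfrak R(\mathcal B(k_1,\dots,k_D))\ge cm^{-1/(4N-2N/k_D)}$.*

**Theorem 4.3.** *Let $D=2$, fix $n$, and fix a true $\mathcal H_0$ with at most $n$ leaves. Use the prior $\mathcal H\sim\mathrm{DP}(a_1,\mathrm{DP}(a_2,G_0))$, where $G_0$ has a density bounded away from zero on $\Theta$. Then, for a constant $C$ depending on $\mathcal H_0$ and the prior, the posterior probability of*
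$$W(\mathcal H,\mathcal H_0)>Cm^{-1/4}(\log m)^{(nd+1)/4}$$
*tends to zero in probability as $m\to\infty$.*

Finally, we prescribe the numbers of local and global clusters separately.

**Theorem 4.4.** *Let $D=2$, $M\ge2$ and $\varepsilon=n^{-1/2}m^{-1/(4M-2)}$.*

*(a) (Sharing.) Let $K\ge2$. If $n\le2M-2$, then $\mathfrak R(\mathcal S(K,M))\asymp1$. If $n\ge2M-1$, then*
$$\mathfrak R(\mathcal S(K,M))\asymp m^{-1/2}+(mn)^{-1/(4K-2)}+\varepsilon^{1/(K-1)}.$$

*(b) (No sharing.) If $n\ge2M-1$, then*
$$\mathfrak R(\mathcal B(k,M))\le C\big(m^{-1/2}+\varepsilon^{1/(2k-1)}\big).$$
*A matching lower bound holds if also $n\ge m^{(2k-2)/(2M-1)}$.*

**Remark:** (i) Theorem 4.4 measures the borrowing of strength that motivated MWMS. With $K=k$, sharing more than doubles the exponent of $\varepsilon$, and the cost of finding the atoms is spread over all $mn$ observations. (ii) The exponents of the two levels do multiply when the groups are large. For bounded $n\ge Mk$ and $M,k\ge2$, Theorem 4.1 gives a strictly faster rate. Some restriction on $n$ in the lower bound of (b) is therefore necessary.

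## 5 Discussion

The worst-case difficulty of a nested mixture is controlled by its number of leaves, whatever its depth. Several questions remain.

First, we have not found the exact estimation rate for a prescribed shape when the groups are small. For $\mathcal B(k,M)$ and bounded $n\ge Mk$, the risk lies between $m^{-1/(4Mk-2k)}$ and $m^{-1/(4Mk-2)}$, although the rate for confidence sets is exact. Second, we do not claim that the posterior rate of Theorem 4.3 is optimal. Third, our constants depend on the dimension, and we have not studied the numerical solution of (1).

Theorem 3.1 does not involve the noise distribution. The upper bounds in Theorems 4.1 and 4.2 therefore hold for any kernel under which monomials in $\theta$ have unbiased estimators of bounded variance.

## Appendix A

This appendix records two elementary tools.

**Lemma A.1.** *Let $S$ be a nonempty set of at most $N$ points in a metric space of diameter at most 2. There is a family $\mathcal F$ of at most $N$ functions, each 1-Lipschitz and bounded by 2, such that*
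$$W(G,G')\le N\sum_{f\in\mathcal F}|Gf-G'f|$$
*for every probability measure $G$ on $S$ and every probability measure $G'$ on the whole space.*

*Proof.* Consider the functions on $S$ that vanish at a chosen point, with the Lipschitz norm. This space has dimension less than $N$. Take an Auerbach basis $(f_i)_{i\ge1}$. Each $f_i$ has norm one, and every function of norm at most one has coefficients in $[-1,1]$ in this basis. Extend the $f_i$ to 1-Lipschitz functions on the whole space, and add $f_0=\operatorname{dist}(\cdot,S)$.

Let $G''$ be the image of $G'$ under a nearest-point map to $S$. Then $W(G',G'')\le G'f_0=|Gf_0-G'f_0|$, and
$$W(G,G'')\le\sum_{i\ge1}|Gf_i-G''f_i|\le\sum_{i\ge1}|Gf_i-G'f_i|+(N-1)G'f_0.$$
The triangle inequality finishes the proof. ∎

The second tool is standard (cf. Wu and Yang, 2020). Let $\gamma$ be the standard Gaussian law.

**Lemma A.2.** *Suppose $G,G'$ are supported in a ball of radius $h\le C$ in $\mathbb R^q$ and have the same moments in degrees less than $e$. Then $\chi^2(G*\gamma\,\|\,G'*\gamma)\le C_{q,e}h^{2e}$.*

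*Proof.* Translate so that $G'$ has mean zero. We have
$$\frac{d(G*\gamma)}{d\gamma}=\sum_\alpha\frac{G\theta^\alpha}{\alpha!}\mathrm{He}_\alpha,\tag{2}$$
where the $\mathrm{He}_\alpha$ are orthogonal in $L^2(\gamma)$ with squared norms $\alpha!$. By Jensen's inequality, $d(G'*\gamma)/d\gamma\ge e^{-2h^2}$. So the divergence is at most $e^{2h^2}\sum_{|\alpha|\ge e}4(2h)^{2|\alpha|}/\alpha!$. ∎

For lower bounds we use Le Cam's method. If two data laws have Kullback–Leibler divergence at most $1/8$, their total variation distance is at most $1/4$. The minimax risk is then at least a constant times the distance between the two parameters.

## Appendix B

This appendix proves Theorem 3.1. Objects attached to $\mathcal H'$ carry a prime. We let $E_0$ be the identity and $E_D$ the projection onto constants.

For a noncommutative polynomial $p$ in the letters, let $|p|$ be the sum of the absolute values of its coefficients. Write $p1\in\mathsf L$ and $p'1\in\mathsf L'$ for its evaluations on the constant function. The letters are self-adjoint, so
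$$|\langle p1,q1\rangle-\langle p'1,q'1\rangle|\le\eta\,|p|\,|q|\qquad\text{if }\deg p,\deg q\le N.\tag{3}$$

The first lemma turns agreement of moments into a map that nearly intertwines the two sets of letters.

**Lemma B.1.** *Let $\mathcal H\in\mathcal T_N$. Let $q_1=1,q_2,\dots,q_{N_0}$ be fixed polynomials with $\deg q_i<i$, and suppose that the Gram matrix of the vectors $q_i1$ has all eigenvalues at least $1/2$. Put $s=N-N_0$, and let $0<h\le c$. Assume either*

1. *$\eta\le h^{2s+2}$, or*
2. *$\eta\le h^{2s+1}$ and $\mathcal H'\in\mathcal T_N$.*

*Then there is a linear map $J:\mathsf L\to\mathsf L'$ with $J1=1$, $\|J\|\le C$ and*
$$\|B'J-JB\|\le Ch\qquad\text{for }B\in\{A_1,\dots,A_d,E_1,\dots,E_D\}.\tag{4}$$
*The constants may depend on the $q_i$.*

*Proof.* Orthonormalize the vectors $q_i1$ to obtain $v_1=1,\dots,v_{N_0}$. Continue as follows. Given $v_1,\dots,v_j$, let $\Pi$ be the projection onto their span. If
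$$\|(I-\Pi)Bv_i\|>h$$
for some letter $B$ and some $i\le j$, normalize this vector and call it $v_{j+1}$. Otherwise stop.

The process stops at some $j\le\dim\mathsf L\le N$. From now on $j$ and $\Pi$ have their final values. Each added vector raises the degree by at most one and multiplies the coefficient bound by at most $C/h$. Hence $v_i=p_i1$, where
$$\deg p_i<i,\qquad |p_i|\le Ch^{-(j-N_0)}.$$

Put $v_i'=p_i'1$. Define $Jv_i=v_i'$, and let $J=0$ on $\ker\Pi$. Set $\zeta=\eta h^{-2(j-N_0)}$, so that $\zeta\le h$. By (3),
$$\langle v_i',v_l'\rangle=\langle v_i,v_l\rangle+O(\zeta).\tag{5}$$
This gives $\|J\|\le C$. Taking $l=1$ also gives (4) for $E_D$, because
$$(E_D'J-JE_D)x=(\langle Jx,1\rangle-\langle x,1\rangle)1.$$

Now let $B$ be a letter and $i\le j$. Consider the polynomial
$$r=Bp_i-\sum_{l\le j}\langle Bv_i,v_l\rangle p_l.$$
It satisfies $\deg r\le N$ and $|r|\le Ch^{-(j-N_0)}$. Its two evaluations are
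$$r1=(I-\Pi)Bv_i,\qquad r'1=(B'J-JB)v_i.$$
The stopping rule and (3) give $\|r'1\|^2\le h^2+C\zeta$. In case 1, and in case 2 when $j<N$, we have $\zeta\le h^2$. Thus $\|r'1\|\le Ch$.

In case 2 with $j=N$, we use $\dim\mathsf L'\le N$. For $c$ small, (5) shows that $v_1',\dots,v_N'$ is a basis of $\mathsf L'$ whose Gram matrix has eigenvalues at least $1/2$. Since $\langle r1,v_l\rangle=0$, (3) gives $|\langle r'1,v_l'\rangle|\le C\zeta$ for every $l$. Again $\|r'1\|\le Ch$.

This proves (4) on the range of $\Pi$. For $x\in\ker\Pi$, we have $(B'J-JB)x=-J\Pi Bx$. By self-adjointness and the stopping rule,
$$\|\Pi B(I-\Pi)\|=\|(I-\Pi)B\Pi\|\le\sqrt N\,h,$$
which completes the proof. ∎

The second lemma climbs the hierarchy and loses only a constant factor at each level. It uses the kernel argument behind Hilbert–Schmidt commutator estimates (cf. Kittaneh, 1985).

**Lemma B.2.** *Let $\mathcal H\in\mathcal T_N$. If $J1=1$, $\|J\|\le C$ and (4) holds, then $W(\mathcal H,\mathcal H')\le Ch$.*

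*Proof.* Since $\dim\mathsf L\le N$, the operator and Hilbert–Schmidt norms of a map defined on $\mathsf L$ agree within a factor $\sqrt N$.

Let $P_\ell$ be the law of the truncated path $z=(Z_D,\dots,Z_\ell)$. The map $J_\ell=E_\ell'JE_\ell$ has a kernel $K_\ell\in L^2(P_\ell\otimes P_\ell')$. Define the finite measure $\kappa_\ell=K_\ell^2\,(P_\ell\otimes P_\ell')$. For bounded functions $g,g'$ of the truncated paths, viewed as multiplication operators,
$$\|g'J_\ell-J_\ell g\|_{\rm HS}^2=\int(g'(z')-g(z))^2\,d\kappa_\ell.\tag{6}$$

We prove by induction on $\ell$ that
$$\int W(Z_\ell,Z_\ell')^2\,d\kappa_\ell\le Ch^2,\tag{7}$$
where $W$ means Euclidean distance when $\ell=0$. The case $\ell=0$ follows from (6) and from (4) for $A_1,\dots,A_d$.

Assume (7) at level $\ell-1$, and write $E=E_\ell$. By (4),
$$E'J_{\ell-1}-J_{\ell-1}E=E_{\ell-1}'(E'J-JE)E_{\ell-1}=O(h).$$
Since $J_\ell=E'J_{\ell-1}E$, it follows that
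$$J_\ell=J_{\ell-1}E+O(h)=E'J_{\ell-1}+O(h).\tag{8}$$

Let $f$ be 1-Lipschitz on $\mathcal X_{\ell-1}$ and bounded by 2. Let $F$ be multiplication by $f(Z_{\ell-1})$, and let $\bar F$ be multiplication by $Z_\ell f$. The induction hypothesis and (6) give
$$F'J_{\ell-1}-J_{\ell-1}F=O(h).$$
Moreover $EFE=\bar FE=E\bar F$. Using (8),
$$\bar F'J_\ell-J_\ell\bar F=E'F'J_\ell-J_\ell FE=E'(F'J_{\ell-1}-J_{\ell-1}F)E+O(h)=O(h).$$
By (6), this says that $\int(Z_\ell f-Z_\ell'f)^2\,d\kappa_\ell\le Ch^2$.

Under $\mathcal H$, the variable $Z_{\ell-1}$ takes values in a set $S$ of at most $N$ points, and every value of $Z_\ell$ is supported on $S$. Summing the last bound over the family of Lemma A.1 gives (7) at level $\ell$.

At level $D$, both truncated paths are constant and $K_D=\langle J1,1\rangle=1$. So (7) reads $W(\mathcal H,\mathcal H')^2\le Ch^2$. ∎

**PROOF OF THEOREM 3.1.** For (a), apply the two lemmas with $N_0=1$, taking $h$ to be the stated power of $\eta$. If this power exceeds $c$, the claim follows from $W\le2$. If $\eta=0$, let $h\downarrow0$.

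For (b), we construct the polynomials $q_i$. Work in the space $\mathsf L$ of $\mathcal H_0$, and let $V$ be the smallest subspace that contains 1 and is invariant under the letters. We show that $V=\mathsf L$.

Put $V_\ell=E_\ell V$, so that $V_\ell\subset V_{\ell-1}$. We claim that $V_\ell$ is invariant under multiplication by every function of $Z_\ell$. For $\ell=0$ this follows from polynomial interpolation. Assume the claim for $\ell-1$, and let $v\in V_\ell$. Then for every $f$,
$$(Z_\ell f)\,v=E_\ell\big(f(Z_{\ell-1})v\big)\in V_\ell.$$
The functions $Z_\ell f$ separate the finitely many values of $Z_\ell$. They therefore generate the algebra of all functions of $Z_\ell$, and the claim follows.

Start from 1 and multiply successively by functions of $Z_{D-1},\dots,Z_0$. This shows that $V$ contains the indicator of every leaf, so $V=\mathsf L$.

Now run the process of Lemma B.1 for $\mathcal H_0$, starting from $v_1=1$ and with threshold zero. It produces an orthonormal basis $q_11,\dots,q_{N_0}1$ with $\deg q_i<i$. By continuity of nested moments, the Gram matrix of these polynomials has eigenvalues at least $1/2$ for every $\mathcal H$ near $\mathcal H_0$. Lemmas B.1 and B.2 now give (b). ∎

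## Appendix C

This appendix proves Theorems 4.1–4.3.

**PROOF OF THEOREM 4.1.** *Upper bounds.* Let $G_1,\dots,G_m$ be the labels of the groups, and put $\mathcal H_m=m^{-1}\sum_j\delta_{G_j}$. Then $\mathcal H_m\in\mathcal T_N$. Since $\mathcal H$ has at most $N$ atoms, $\mathbb EW(\mathcal H_m,\mathcal H)\le Cm^{-1/2}$.

Given the $G_j$, the statistic $\widehat\mu_w$ has mean $\mu_w(\mathcal H_m)$ and is an average of $m\lfloor n/N\rfloor$ independent terms of bounded variance. By (1),
$$\mathbb E\,\eta_N(\widehat{\mathcal H},\mathcal H_m)\le2\,\mathbb E\max_{|w|\le 2N}|\widehat\mu_w-\mu_w(\mathcal H_m)|\le C(mn)^{-1/2}.$$
Theorem 3.1(a) and Jensen's inequality give the global bound.

For the local bound, take $r\le r_0/2$. By Markov's inequality, $W(\mathcal H_m,\mathcal H_0)\le r_0$ outside an event of probability $Cm^{-1/2}$. Apply Theorem 3.1(b) off that event, and use $W\le2$ on it.

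*Lower bounds.* It suffices to prove the local bound, since $N_0=1$ gives the global one. We insert the usual one-level construction at a single leaf.

Put $s=N-N_0$ and $L=2s+1$. Choose a leaf of $\mathcal H_0$, with probability $\pi>0$ and position $\theta$. Choose a unit vector $v$ pointing from $\theta$ into $\Theta$. Split this leaf according to the image of $\nu_L^\pm$ under $t\mapsto\theta+htv$. For small $h$, this gives $\mathcal H^\pm\in\mathcal T_N$ within distance $r$ of $\mathcal H_0$. Comparing the laws of $Z_0$ gives
$$W(\mathcal H^+,\mathcal H^-)\ge\pi h\,W(\nu_L^+,\nu_L^-).$$

Reveal the leaf of $\mathcal H_0$ from which each observation arises. This information has the same law under both hypotheses, and given it the observations are independent. By Lemma A.2, the divergence between the data laws is at most $Cmnh^{2L}$. Take $h=c(mn)^{-1/(2L)}$.

For the other term, choose $G\in\mathcal X_{D-1}$ that has one leaf and is not an atom of $\mathcal H_0$. Compare $(1-a)\mathcal H_0+a\delta_G$ at $a=r/4$ and at $a=r/4+cm^{-1/2}$. Their distance is of order $m^{-1/2}$. Their divergence is at most $Cc^2$, even if the group labels are revealed. ∎

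**PROOF OF THEOREM 4.2.** (a) Compute the statistics $\widehat\mu_w$ with $\bar N=\min(n,b)$ in place of $N$, where $\bar N=n$ if $D=2$. Define
$$\mathcal C=\Big\{\mathcal H'\in\mathcal X_D:\max_{|w|\le2\bar N}|\widehat\mu_w-\mu_w(\mathcal H')|\le C(\alpha m)^{-1/2}\Big\}.$$
By Chebyshev's inequality, $\mathcal C$ is honest. If it contains the truth $\mathcal H\in\mathcal T_N$, then $\eta_N(\mathcal H,\mathcal H')\le Cm^{-1/2}$ for all $\mathcal H'\in\mathcal C$. The first bound of Theorem 3.1(a) gives the diameter.

(b) Use Example 1 with $L=2k_D$. The observations of a group form a Gaussian location mixture in a space of fixed dimension. By Lemma A.2, the divergence between the data laws is at most $Cmh^{4N}$. Take $h=cm^{-1/(4N)}$, so that the total variation distance is at most $1/4$. Under $\mathcal H^-$, an honest set then contains both $\mathcal H^-$ and $\mathcal H^+$ with probability at least $1-2\alpha-1/4\ge1/4$.

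(c) Use Example 1 with $L=2k_D-1$. Both hypotheses now belong to the class. The divergence is at most $Cmh^{4N-2N/k_D}$, and Le Cam's method applies. ∎

**PROOF OF THEOREM 4.3.** Let $p_{\mathcal H}$ be the density of one group on $\mathbb R^{nd}$. Write $p_0=p_{\mathcal H_0}$ and $\lambda=\log(p_0/p_{\mathcal H})$.

We use Theorem 2.1 of Ghosal, Ghosh and van der Vaart (2000). It says that the posterior contracts in Hellinger distance at a rate $\epsilon_m\to0$, with $m\epsilon_m^2\to\infty$, under two conditions:

- the logarithm of the Hellinger $\epsilon_m$-packing number of the model is at most $m\epsilon_m^2$;
- the set $\{\mathbb E_0\lambda\le\epsilon_m^2,\ \mathbb E_0\lambda^2\le\epsilon_m^2\}$ has prior mass at least $e^{-Cm\epsilon_m^2}$.

We verify them for $\epsilon_m=Cm^{-1/2}(\log m)^{(nd+1)/2}$.

*Entropy.* By (2), the $L^1$ distance between two group densities is at most $(\sum_\alpha\Delta_\alpha^2/\alpha!)^{1/2}$. Here $\Delta_\alpha$ is the difference of the joint moments of the terminal labels, so $|\Delta_\alpha|\le2$. Truncate the sum at degree $C\log(1/\epsilon)$ and discretize the remaining moments. Since squared Hellinger distance is at most $L^1$ distance, the entropy is at most $C\log^{nd+1}(1/\epsilon)$.

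*Likelihood neighbourhoods.* Coupling the terminal labels gives $\|p_{\mathcal H}-p_0\|_1\le CW(\mathcal H,\mathcal H_0)$. Also $|\lambda(x)|\le C(1+|x|)$. Where $|\lambda|\le1$, we have $p_0\lambda^2\le C|p_0-p_{\mathcal H}|$. Elsewhere, $p_0\le C|p_0-p_{\mathcal H}|$. By Cauchy–Schwarz,
$$(\mathbb E_0\lambda)^2\le\mathbb E_0\lambda^2\le CW(\mathcal H,\mathcal H_0)^{1/2}.$$
It therefore suffices to show that the $W$-ball of small radius $t$ around $\mathcal H_0$ has prior mass at least $t^C$.

*Prior mass.* Let $Q\sim\mathrm{DP}(a,Q_0)$ and let $Q_*$ have finite support. Suppose that, for small $t$, $Q_0$ gives mass at least $t^C$ to the ball of radius $t$ around each atom of $Q_*$. These balls are disjoint for small $t$. The masses that $Q$ gives to them and to their complement are normalized independent gamma variables, with shapes at most $a$.

The variable of each ball has shape at least $at^C$. It lies within $t$ of the corresponding weight of $Q_*$ with probability at least $ct^{C+1}$. The variable of the complement is at most $t$ with probability at least $ct^a$. Hence $\mathbb P(W(Q,Q_*)\le t)\ge t^{C'}$ for small $t$. Apply this first to each atom of $\mathcal H_0$, and then to $\mathcal H_0$ itself.

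*Conclusion.* The statistics of Section 3.2 have bounded second moments under every $\mathcal H$. By Cauchy–Schwarz, $\eta_{N_0}(\mathcal H_0,\mathcal H)$ is at most a constant times the Hellinger distance between $p_0$ and $p_{\mathcal H}$, where $N_0$ is the number of leaves of $\mathcal H_0$. Theorem 3.1(b) with $N=N_0$ gives $W\le C\eta_{N_0}^{1/2}$, and the theorem follows. ∎

## Appendix D

This appendix proves Theorem 4.4. Put $K=k$ in part (b). Let $y(G)\in[-1,1]^p$ be the vector of moments of $G\in\mathcal X_1$ of orders $1,\dots,2K$. We start with the gain from sharing.

**Lemma D.1.** *Let $K\ge2$, and let $S,S'\subset\Theta$ have at most $K$ points each. If $(G,G')$ is a random pair of measures supported on $S$ and $S'$ respectively, then*
$$\mathbb EW(G,G')\le C\big(\mathbb E|y(G)-y(G')|\big)^{1/(K-1)}+C\,|\mathbb Ey(G)-\mathbb Ey(G')|^{1/(2K-1)}.$$

*Proof.* With positive probability, projection on a random direction shrinks all distances in $S\cup S'$ by at most a constant factor. So we may assume $d=1$. It suffices to prove $\mathbb EW(G,G')\le Ch$ whenever $0<h\le1$ and
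$$\mathbb E|y(G)-y(G')|\le h^{K-1},\qquad|\mathbb Ey(G)-\mathbb Ey(G')|\le h^{2K-1}.$$

By symmetry, assume $R=\operatorname{diam}S\ge\operatorname{diam}S'$. Comparing means gives $\operatorname{diam}(S\cup S')\le2R+h$. If $R\le h$ we are done, so suppose $R>h$.

List each set as $K$ nodes, with repetitions if needed. Let $P,Q$ be the monic polynomials whose roots are the nodes of $S,S'$. The coefficients of $P^2-Q^2$ are $O(R)$, so
$$\mathbb E\,G'(P^2)\le\mathbb E\,(G'-G)(P^2-Q^2)\le CRh^{2K-1}.\tag{9}$$

Let $f$ be 1-Lipschitz with $f(0)=0$. Mollify it to obtain $g$ with $|f-g|\le h$ and $|g^{(j)}|\le Ch^{1-j}$ for $j\ge1$. Let $r$ be the polynomial of degree less than $K$ that interpolates $g$ at the nodes $s_1,\dots,s_K$ of $S$. By Newton's formula, its coefficients are $O(h^{2-K})$, and
$$g(x)-r(x)=P(x)\,g[s_1,\dots,s_K,x].$$
Apply the recursion for divided differences to the two extreme points of $S$. It gives $|g[s_1,\dots,s_K,x]|\le Ch^{2-K}/R$. Taking the supremum over $f$,
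$$W(G,G')\le2h+Ch^{2-K}\big(|y(G)-y(G')|+R^{-1}G'|P|\big).$$
By (9), $R^{-1}\mathbb E\,G'|P|\le Ch^{K-1}$. Taking expectations finishes the proof. ∎

The next lemma estimates the law of $y(H)$ on the scale $n^{-1/2}$.

**Lemma D.2.** *Let $n\ge2M-1$. For either class in Theorem 4.4, there are an estimator $\widehat{\mathcal H}$ with values in the class and a random variable $\tau$, with $\mathbb E\tau^2\le C/m$, such that*
$$\Big|\int\psi(\sqrt n\,y(H))\,d(\widehat{\mathcal H}-\mathcal H)(H)\Big|\le C_\psi\tau$$
*for all smooth compactly supported $\psi$. The constant $C_\psi$ depends only on bounds for the diameter of the support and for finitely many derivatives of $\psi$.*

*Proof.* For $\xi\in[0,1]^p$, put $u=\langle\xi,y(H)\rangle$, so that $|u|\le p$. Each observation in a group labelled $H$ gives an unbiased Hermite estimate of $u$, with variance $\sigma^2\le C$. If $P$ is a polynomial of degree at most $n$, then by Hoeffding's decomposition the U-statistic for $P(u)$ has variance
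$$\sum_{q=1}^n\binom nq^{-1}\Big|\frac{P^{(q)}(u)}{q!}\Big|^2\sigma^{2q}.\tag{10}$$

We use the polynomials
$$P_j(u)=u^j\quad(1\le j\le2M-1),\qquad P_0(u)=\sum_{a=0}^n\frac{(\mathrm i\sqrt n\,u)^a}{a!}.$$
For $j\ge1$, the mean and variance are clearly bounded. For $P_0$, Taylor's theorem gives, for $q\le n$,
$$\Big|\frac{d^q}{du^q}\big(e^{\mathrm i\sqrt nu}-P_0(u)\big)\Big|\le n^{q/2}\frac{(p\sqrt n)^{n+1-q}}{(n+1-q)!}.\tag{11}$$
Hence $|P_0^{(q)}(u)|\le Cn^{q/2}$ for $q\le n/2$. For $q>n/2$, the crude bound $n^{q/2}e^{p\sqrt n}\le C^qn^{q/2}$ applies. Since $\binom nq\ge(n/q)^q$, the sum (10) is at most $\sum_qC^qq^q/(q!)^2<\infty$.

Averaging over groups therefore estimates the $2M$ functions
$$\xi\mapsto\int P_j(\langle\xi,y(H)\rangle)\,d\mathcal H(H)$$
with mean squared error $C/m$ in $L^2([0,1]^p)$. Let $\widehat{\mathcal H}$ be a member of the class whose functions are closest to these estimates. Let $\tau$ be the distance between its functions and the true ones. Then $\mathbb E\tau^2\le C/m$.

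The signed measure $\widehat{\mathcal H}-\mathcal H$ has at most $2M$ atoms and total mass zero. Define
$$F(\xi)=\int e^{\mathrm i\sqrt n\langle\xi,y(H)\rangle}\,d(\widehat{\mathcal H}-\mathcal H)(H).$$
For $q\le2M-1$, the right side of (11) is bounded uniformly in $n$. So at any $2M$ points of $[-p,p]$, the function $e^{\mathrm i\sqrt nu}-P_0(u)$ agrees with a polynomial of degree at most $2M-1$ with bounded coefficients. It follows that $\|F\|_{L^2([0,1]^p)}\le C\tau$.

We now use the Turán–Nazarov inequality (Nazarov, 1993). If $f$ is a sum of $L$ exponentials with purely imaginary exponents, $I$ is an interval, and $U\subset I$ has positive measure, then
$$\sup_I|f|\le(C|I|/|U|)^{L-1}\sup_U|f|.$$
Take $U=\{t\in[0,1]:|f(t)|^2\le2\|f\|_{L^2[0,1]}^2\}$, which has measure at least $1/2$. This gives $|f(t)|\le C(1+|t|)^{L-1}\|f\|_{L^2[0,1]}$. Applying this to one coordinate at a time,
$$|F(\xi)|\le C(1+|\xi|)^{p(2M-1)}\tau\qquad(\xi\in\mathbb R^p).$$
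The lemma follows by Fourier inversion of $\psi$. ∎

**PROOF OF THEOREM 4.4.** *Upper bounds.* Take the estimator of Lemma D.2. Join two atoms $H,H'$ of $\mathcal H+\widehat{\mathcal H}$ if $\sqrt n\,|y(H)-y(H')|\le1$.

Consider a connected component, with masses $w$ and $\widehat w$ under the two measures. Its points $\sqrt n\,y(H)$ lie within distance $2M$ of one of them, say $z_0$. They are at distance more than 1 from the points of all other components. Apply Lemma D.2 to a smooth cutoff of the component, multiplied by monomials in $z-z_0$. This gives $|w-\widehat w|\le C\tau$. If both masses are positive, it also shows that the moments of $\sqrt n\,y(H)-z_0$ under the two normalized restrictions agree to within $C\tau/w$, up to order $2M$.

Apply Theorem 3.1(a) at depth one in $\mathbb R^p$, after rescaling to the unit ball. It gives a coupling $(G,G')$ of the normalized restrictions with
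$$\mathbb E|y(G)-y(G')|\le Cn^{-1/2}(\tau/w)^{1/(2M-1)}.$$
The first moments also give $|\mathbb Ey(G)-\mathbb Ey(G')|\le Cn^{-1/2}\tau/w$. Both expectations here refer only to the coupling.

Transport mass $\min(w,\widehat w)$ by this coupling in each component. The leftover mass costs at most $C\tau$. For (a), bound the cost of each coupling by Lemma D.1. Since $w(\tau/w)^a\le\tau^a$ for $0<a\le1$, we obtain
$$W(\widehat{\mathcal H},\mathcal H)\le C\Big[\tau+(n^{-1/2}\tau)^{1/(2K-1)}+\big(n^{-1/2}\tau^{1/(2M-1)}\big)^{1/(K-1)}\Big].$$
For (b), use instead the depth-one bound $W(G,G')\le C|y(G)-y(G')|^{1/(2k-1)}$. This gives
$$W(\widehat{\mathcal H},\mathcal H)\le C\Big[\tau+\big(n^{-1/2}\tau^{1/(2M-1)}\big)^{1/(2k-1)}\Big].$$
Take expectations and apply Jensen's inequality.

*Lower bounds.* We place all atoms on one axis, so we may take $d=1$. The term $m^{-1/2}$ follows by varying the weights of two distinct one-atom global clusters. The term $(mn)^{-1/(4K-2)}$ follows by splitting a single leaf into $K$, as in Theorem 4.1. It remains to obtain the powers of $\varepsilon$.

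Let $(H_t)_{0\le t\le1}$ be a family of mixing measures, and put
$$R_t=\frac{d(H_t*\gamma)}{d(H_0*\gamma)}-1.$$
Suppose that $R_t$ extends analytically, with values in $L^2(H_0*\gamma)$, to the complex disc $|t|\le\rho$, where $\rho\ge1$. Suppose also that
$$n\|R_t\|^2\le1\quad\text{on this disc}.\tag{12}$$
Then $R_t$ has mean zero throughout the disc. So $\prod_{i\le n}(1+R_t(x_i))$ is analytic in $t$, with squared norm $(1+\|R_t\|^2)^n\le e$. By Cauchy's estimate, its $j$-th Taylor coefficient has norm at most $\sqrt e\,\rho^{-j}$.

Let $L=2M-1$, and let $\mathcal H^\pm$ be the images of $\nu_L^\pm$ under $t\mapsto H_t$. Both have at most $M$ atoms. The coefficients of order less than $L$ cancel in the difference of the two group densities. Also, $\nu_L^+$ has mass $2^{1-L}$ at zero. Hence the $\chi^2$ divergence of one group under $\mathcal H^-$ from one under $\mathcal H^+$ is at most $C\rho^{-2L}$.

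Le Cam's method therefore applies if (12) holds with $\rho=\Lambda m^{1/(4M-2)}$, for a large constant $\Lambda$. Note that $\sqrt n\,\rho\,\varepsilon=\Lambda$. Each family below is a fixed injective family scaled by $h$, so $W(\mathcal H^+,\mathcal H^-)=ch$.

For (a), let $H_t$ be the measure
$$\tfrac{1+t}2\,\nu_{K-1}^++\tfrac{1-t}2\,\nu_{K-1}^-$$
scaled by $h$. All these measures are supported on the same $K$ points. We have $R_t=tR_1$, and $\|R_1\|\le Ch^{K-1}$ by Lemma A.2. So (12) holds with $h=c\,\varepsilon^{1/(K-1)}$.

If $n\le2M-2$, take $h=1$ in the same family. The group density is then a polynomial in $t$ of degree less than $L$, so the two data laws coincide. This completes (a).

For (b), let $Q$ be the adjacency matrix of the path on $\{1,\dots,k\}$. Let $H_t$ be the spectral measure of $h(Q+t\,e_ke_k^\top)$ at $e_1$. For $h\le1/3$, it has at most $k$ atoms, all in $[-1,1]$.

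The $s$-th moment of $H_t$ is a weighted count of closed walks of length $s$ from vertex 1. Each edge has weight $h$, and the loop at $k$ has weight $ht$. A walk that uses the loop takes at least $2k-2$ steps along edges. So for complex $|t|\le1/h$, the $s$-th moment, as a polynomial in $t$, differs from its value at zero by at most $3^s|t|h^{2k-1}$. The moment of order $2k-1$ equals $th^{2k-1}$, so the family is injective.

Since $H_0$ has mean zero, $d(H_0*\gamma)/d\gamma\ge e^{-1/2}$. Expansion (2) now shows that $R_t$ is analytic and that
$$\|R_t\|\le C|t|h^{2k-1}\qquad(|t|\le1/h).$$
Take $h=c\,\varepsilon^{1/(2k-1)}$. The assumption $n\ge m^{(2k-2)/(2M-1)}$ is equivalent to $\varepsilon^{1/(2k-1)}\le m^{-1/(4M-2)}$. For small $c$, it gives $\rho\le1/h$, and (12) follows. ∎
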